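\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Stable Identifiability of Fixed-Depth Rectified Belief Networks\\ with Diverse Components, Uniformly in Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent variable models are used to discover patterns, and their components are read as descriptions of those patterns. This reading is justified only if the data determine the components. Mutual angular regularization pushes components apart, partly to make them interpretable, but its analysis has concerned prediction error. We prove that diversity makes a deep latent variable model stably identifiable from unlabeled data. The model is a rectified Gaussian belief network of fixed depth and arbitrary widths. We assume that the unit-norm components of each layer have a bounded condition number, that mean pre-activations are bounded, and that noise levels are bounded above and away from zero. We also assume either that all noise levels equal one, or that all leverage scores of the weight matrices are uniformly smaller than $1/2$. No sparsity, anchor variables or randomness of the weights is needed. We show that the distance between the parameters of two such networks, up to reordering of units, is equivalent to the distance between the first $R$ cumulants of their data. When their Hellinger distance is at most $1/2$, it is equivalent to that distance too. Neither $R$ nor the constants depend on the data dimension or the widths. It follows that all $p$ parameters can be estimated from $n\gtrsim p\log p$ samples with total squared error $O(p/n)$. The constants are not explicit, and we give no efficient algorithm.
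\end{abstract}

\section{Introduction}

A latent variable model (LVM) explains observed data through hidden units. Each unit has a parameter vector, called its component, which is meant to represent one pattern in the data. Practitioners inspect these vectors and give them names. In a deep LVM they do so at several levels, reading the higher components as patterns among the lower ones.

Xie, Deng and Xing \cite{xdx} argued that components become more interpretable when they are diverse. They proposed a mutual angular regularizer (MAR) that favors large angles between components, and optimized it through a surrogate that depends on the Gram determinant. Their evidence for interpretability is empirical, and their theory bounds the prediction error of supervised networks. A basic question remains: \emph{if two models with diverse components fit the same data about equally well, must they have about the same components?}

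For deep models there are three obstacles. 1) No latent variable is observed, and nonlinear LVMs are in general not identifiable \cite{hp,locatello}. 2) Below the top layer the hidden units are dependent, so the uniqueness theory of independent component analysis does not apply. 3) Exact uniqueness would not be enough. It allows two very different models to have distributions that are exponentially close in the width, and then no realistic sample separates them.

In this paper we answer the question for rectified Gaussian belief networks \cite{hg}, in which each layer is a noisy rectified linear function of the layer above. The results hold at fixed depth, under the three conditions of Section~\ref{sec:setup}: diverse components, bounded means and noise levels, and either unit noise or leverage scores below $1/2$. All constants are independent of the data dimension and the widths. Our contributions are as follows.
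\begin{itemize}
\item A bounded number of cumulants of the data determines every weight, mean and noise level in every layer. The map from parameters, up to reordering of units, to these cumulants is bi-Lipschitz (Theorem~\ref{thm:mom}).
\item Parameter distance is equivalent to Hellinger distance whenever the latter is at most $1/2$. A fit within a constant Hellinger distance therefore has the correct number of units in every layer (Theorem~\ref{thm:hel}).
\item The $p$ parameters can be estimated with squared error $O(p/n)$ once $n\gtrsim p\log p$. This rate is optimal if the conditions can be met with some slack (Theorem~\ref{thm:est}).
\item Diversity cannot be dropped. Two components at angle $\theta$ can force a stability constant of order at least $1/\theta$ (Theorem~\ref{thm:nec}).
\end{itemize}

Section 2 discusses earlier work. Section 3 defines the model and relates our notion of diversity to the MAR. Section 4 states and proves the theorems, and Section 5 concludes. The lemmas of Section 4 are proved in the appendices.

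\section{Related Works}

\paragraph*{Diversity-Inducing Regularization}
Diversity has been promoted by determinantal priors \cite{za}, by the MAR \cite{xdx} and by angular constraints \cite{xie17}. The analyses in \cite{xdx,xie17} bound estimation and approximation errors for supervised prediction. They do not address recovery of the components.

\paragraph*{Identifiability of Latent Variable Models}
A single layer of independent non-Gaussian units is identified by cumulants \cite{comon}, and nonnegativity can serve the same purpose \cite{plumbley}. For nonlinear models, the top-level variables are identifiable up to simple transformations if auxiliary variables are observed \cite{khemakhem}, or if the prior is a mixture and the decoder is piecewise affine \cite{kivva}. See \cite{nelson} for near-identifiability of representations. The results closest to ours recover all layers. They do so for linear networks with sparse expanding graphs \cite{ahjk}, for random sparse threshold networks \cite{abgm}, and for discrete layers under conditions on the graph, such as pure children \cite{gd,lg}. Some of these come with efficient algorithms, which we do not provide. To our knowledge, none gives stability for worst-case dense weights in a deep nonlinear LVM with constants independent of the width.

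\paragraph*{Identifiability of Neural Networks}
A feedforward network is often determined by its input--output map \cite{fefferman,vb,bbm,gm}. Stable versions are known for shallow rectified networks \cite{beg}, for certain products of the weights of deep networks \cite{ffkr}, and on compact sets of full-rank $\tanh$ networks \cite{gt}. All these works observe the input of the network. We observe only the output.

\paragraph*{Techniques}
We borrow several ideas. Normalizing by the parameter distance and passing to a limit is standard for mixtures \cite{chen}. Moments of polynomials are bounded by iterating a Poincar\'e inequality in \cite{aw}. The leverage threshold $1/2$ for separating a diagonal from a low-rank matrix appears in \cite{scpw}. Using the boundary of the support of nonnegative units is in the spirit of \cite{plumbley}. What is new is a way to remove one layer at a time while keeping every error small relative to the total parameter distance.

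\section{Deep Latent Variable Models with Diverse Components}

\subsection{Rectified Gaussian Belief Networks}

A network has an observed layer of size $K_0$ and hidden layers of sizes $K_1,\dots,K_L$. Its parameter $\Theta$ consists of weights $W_l\in\R^{K_{l-1}\times K_l}$ for $1\le l\le L$, and of means $\mu_l\in\R^{K_l}$ and noise levels $s_l\in\R^{K_l}$ for $0\le l\le L$. Let $g=(g_0,\dots,g_L)$ be a standard Gaussian vector, let $\sigma(t)=\max(t,0)$ act coordinatewise, and write $\bar h=h-\E h$. From the top down,
\begin{equation}
z_l=m_l+s_l\odot g_l,\qquad h_l=\sigma(z_l),\qquad m_L=\mu_L,\qquad m_l=\mu_l+W_{l+1}\bar h_{l+1}\quad(l<L).
\end{equation}
Only $y=z_0$ is observed, and its law is $P_\Theta$. This is the model of \cite{hg}, with each bias replaced by the mean $\mu_l=\E z_l$.

The columns of $W_l$ are the \emph{components} of layer $l$. Since $\sigma$ is homogeneous, we normalize every nonzero component to unit length. A hidden unit is \emph{active} if its component is nonzero and \emph{idle} otherwise. By convention, an idle unit has zero incoming weights, mean $0$ and noise level $1$. One architecture thus contains all narrower and shallower ones.

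Reordering the units of a hidden layer does not change $P_\Theta$. We let $\dist(\Theta,\Theta')$ be the minimum, over reorderings of the hidden units of $\Theta'$, of
\[
\|\Theta-\Theta'\|=\Big(\sum_l\|W_l-W_l'\|^2+\sum_l\|\mu_l-\mu_l'\|^2+\sum_l\|s_l-s_l'\|^2\Big)^{1/2}.
\]
Throughout, $\|\cdot\|$ is the entrywise Euclidean norm of a vector, matrix or tensor.

\subsection{Mutual Angles and Conditioning}

We measure the diversity of a layer by the extreme singular values of its matrix of active components. The surrogate of the MAR in \cite{xdx} is an increasing function of the Gram determinant. A lower bound on it gives diversity in our sense, at every width.

\begin{lemma}
Let $W$ have $K$ unit columns and let $0<\delta\le1$. If $\det(W^\top W)\ge\delta$, the eigenvalues of $W^\top W$ lie in $[\delta/e,\,2\log(2/\delta)]$. If all pairwise non-obtuse angles are at least $\theta$ and $(K-1)\cos\theta\le1-\delta$, they lie in $[\delta,2]$.
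\end{lemma}
\begin{proof}
The eigenvalues sum to $K$, and $te^{1-t}\le1$ for $t\ge0$. Hence $\delta\le\prod_i\lambda_ie^{1-\lambda_i}\le\lambda_je^{1-\lambda_j}\le\min(e\lambda_j,\,2e^{-\lambda_j/2})$ for each $j$. The second claim is Gershgorin's theorem.
\end{proof}

\section{Analysis}

\subsection{Setup}\label{sec:setup}

Fix $L\ge1$ and $\kappa\ge4$. For given widths, let $\N$ be the class of networks that satisfy the following.
\begin{itemize}
\item \textbf{Diversity.} In every layer, the matrix of active components has all singular values in $[1/\kappa,\kappa]$.
\item \textbf{Scale.} $|\mu_{l,i}|\le\kappa$ and $1/\kappa\le s_{l,i}\le\kappa$ for all $l,i$.
\item \textbf{Noise.} One of two alternatives holds, the same for the whole class.
(a) All noise levels equal $1$.
(b) For every $l$, the diagonal entries of the orthogonal projector onto the column space of $W_l$, called leverage scores, are at most $1/2-1/\kappa$.
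\end{itemize}
Alternative (a) allows layers of equal width. Alternative (b) allows an unknown noise level for each unit.

Positive constants $c,C$ depend only on $\kappa$ and $L$, and subscripts indicate further dependence. Primes refer to $\Theta'$. We write $\|\xi\|_q=(\E\|\xi\|^q)^{1/q}$. For random vectors $X^1,\dots,X^r$, the tensor $\cum(X^1,\dots,X^r)$ contains the joint cumulants of $X^1_{i_1},\dots,X^r_{i_r}$. We put $\K_r(X)=\cum(X,\dots,X)$, so $\K_1$ is the mean and $\K_2$ is the covariance.

\subsection{Identification from Moments}

Our main result is the following.

\begin{theorem}\label{thm:mom}
There are $R$ and $C$, depending only on $\kappa$ and $L$, such that for all widths and all $\Theta,\Theta'\in\N$,
\begin{equation}
C^{-1}\dist(\Theta,\Theta')\le\sum_{r=1}^R\|\K_r(y)-\K_r(y')\|\le C\dist(\Theta,\Theta').
\end{equation}
\end{theorem}

The inequality is global. For example, if the cumulants differ by $\epsilon\sqrt{K_l}$, then all but a fraction $C^2\epsilon^2/\delta^2$ of the components of layer $l$ agree to within $\delta$.

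\subsubsection{Proof}

We begin with three estimates, proved in Appendix~\ref{app:a}. Call a network \emph{bounded} if $\|W_l\|_{\rm op}\le\kappa$, $|\mu_{l,i}|\le\kappa$ and $1/(2\kappa)\le s_{l,i}\le\kappa$. Bounded networks form a convex set that contains $\N$.

\begin{lemma}\label{lem:basic}
In a bounded network, $z_l,h_l,m_l$ are $C$-Lipschitz functions of $g$ with coordinate means at most $C$ in absolute value. Each $z_{l,i}$ has a density at most $Cw(t)$, where $w(t)=e^{-c_0t^2}$ and $c_0>0$ depends only on $\kappa,L$. For a hidden layer $h=h_l$ we have $cI\preceq\Cov(h)\preceq CI$ and $\PP(h_j=0)\ge c$. Moreover, for every vector $v$ and number $b$,
\begin{equation}\label{eq:off}
\E\big[(b+v\cdot\bar h)^2\one\{h_j=0\}\big]\ge c\sum_{i\ne j}v_i^2.
\end{equation}
\end{lemma}

In particular, by Gaussian concentration, $v\cdot\bar h$ is sub-Gaussian with constant $C\|v\|$.

Let $X$ be a locally Lipschitz vector function of $g$ that has, together with its gradient, finite moments of all orders. Let $[X]_q$ be the infimum of $\max_i\|\omega_i\|_q$ over random weights $\omega$ such that, almost surely, $\|\sum_iv_i\nabla X_i\|^2\le\sum_i\omega_i^2v_i^2$ for all $v$. If $X$ is $C$-Lipschitz, then $[X]_q\le C$. If $X=\varphi(z_l)$ coordinatewise, Lemma~\ref{lem:basic} gives
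\[
[X]_q\le C|\varphi|_q,\qquad\text{where }|\varphi|_q=\Big(\int|\varphi'(t)|^qw(t)\,dt\Big)^{1/q}.
\]
All scalar test functions $\varphi$ below are locally Lipschitz, with derivatives of at most exponential growth.

\begin{lemma}\label{lem:wick}
For every $r\ge1$ and every square-integrable random variable or vector $\xi$,
\[
\|\cum(\xi,X^1,\dots,X^r)\|\le C_r\|\xi\|_2\prod_{a=1}^r[X^a]_{2r}.
\]
\end{lemma}

Call a random vector \emph{regular} if it is a $C$-Lipschitz function of $g$ with coordinate means bounded by $C$. Lemma~\ref{lem:wick} has two consequences for regular $X,X'$. Taking $\xi=X_i$ shows that every slice of $\K_r(X)$, obtained by fixing one index, has norm at most $C_r$. Telescoping shows that
\begin{equation}\label{eq:couple}
\|\K_r(X)-\K_r(X')\|\le C_r\|X-X'\|_2.
\end{equation}

Let $H(P,Q)=(\int(\sqrt{dP}-\sqrt{dQ})^2)^{1/2}$ be the Hellinger distance.

\begin{lemma}\label{lem:score}
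For bounded networks, $H(P_\Theta,P_{\Theta'})\le C\|\Theta-\Theta'\|$. For all $l$ and $r\ge1$,
\[
\|\cum(\varphi_1(z_l),\dots,\varphi_r(z_l))-\cum(\varphi_1(z_l'),\dots,\varphi_r(z_l'))\|\le C_r\|\Theta-\Theta'\|\prod_{a=1}^r|\varphi_a|_{2r}.
\]
\end{lemma}

Lemma~\ref{lem:score} gives the upper bound in Theorem~\ref{thm:mom} for any fixed $R$. Suppose the lower bound fails for every $R$ and $C$. Then there is a sequence of pairs $\Theta,\Theta'$, of varying widths, such that
\[
\rho:=\dist(\Theta,\Theta')=\|\Theta-\Theta'\|>0,\qquad\|\K_r(y)-\K_r(y')\|=o(\rho)\quad\text{for each fixed }r.
\]
We suppress the index of the sequence. The number $\rho$ may tend to zero or to infinity. Write $X\approx X'$ if $\|\K_r(X)-\K_r(X')\|=o(\rho)$ for each fixed $r\ge1$. This relation is transitive. It is preserved when the same affine map, of bounded operator norm, is applied to both sides.

\begin{lemma}\label{lem:prod}
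For sequences of regular vectors, the following are equivalent.
(i) $X\approx X'$.
(ii) For all fixed polynomials $p_1,\dots,p_r$, the tensor $\cum(p_1(X),\dots,p_r(X))-\cum(p_1(X'),\dots,p_r(X'))$ has norm $o(\rho)$.
(iii) The same holds for its restriction to entries with distinct indices.
\end{lemma}

We remove the layers from the bottom up. Fix $1\le l\le L$ and assume
\begin{equation}\label{eq:ind}
\|\Theta-\Theta'\|=O(\rho),\qquad z_{l-1}\approx z_{l-1}'.
\end{equation}
Write $W=W_l$, $h=h_l$ and $X=W\bar h$. Let $\Pi=WW^+$ be the projector onto the column space of $W$. Let $\A$ and $\B$ be the sets of active units of layer $l$ in $\Theta$ and $\Theta'$, with coordinate projectors $I_\A=W^+W$ and $I_\B=W'^+W'$. Put
\[
M=W^+W',\qquad M'=W'^+W.
\]
These matrices have operator norm at most $\kappa^2$. By \eqref{eq:ind}, both $M-I_\A=W^+(W'-W)$ and $M'-I_\B$ have norm $O(\rho)$. We denote the rows of $M$ and $M'$ by $M_j$ and $M'_k$.

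The next four lemmas assume \eqref{eq:ind}. Lemma~\ref{lem:prod} is proved in Appendix~\ref{app:a}, and these four in Appendix~\ref{app:b}. The first removes the noise.

\begin{lemma}\label{lem:noise}
The norms of $\mu_{l-1}-\mu_{l-1}'$, $s_{l-1}-s_{l-1}'$ and $(I-\Pi)W'$ are $o(\rho)$, and $X\approx X'$.
\end{lemma}

The second pairs the units of the two networks. It uses the fact that a rectified unit has an atom at its smallest value, and that on this atom only one direction is frozen.

\begin{lemma}\label{lem:coarse}
Layer $l$ of $\Theta'$ can be reordered so that \eqref{eq:ind} still holds and there is a set $G\subseteq\A\cap\B$ with
\[
|(\A\cup\B)\setminus G|=o(\rho^2),\qquad M_{jj}\ge c\ \ (j\in G),\qquad\max_{j\in G}\epsilon_j\to0.
\]
Here $\epsilon_j^2=b_j^2+\sum_{k\ne j}M_{jk}^2$ and $b_j=\E h_j-M_{jj}\E h_j'$.
\end{lemma}

Errors that are small for each unit could still add up over a wide layer. The third lemma rules this out. It uses test functions that respond strongly to a displacement of the atom, but only weakly to any change in the layers above.

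\begin{lemma}\label{lem:fine}
After this reordering, $\|W-W'\|=o(\rho)$ and $h\approx h'$.
\end{lemma}

The fourth recovers the information that the rectifier discards.

\begin{lemma}\label{lem:undo}
If $h_l\approx h_l'$, then $z_l\approx z_l'$.
\end{lemma}

We can now finish the proof of Theorem~\ref{thm:mom}. Condition \eqref{eq:ind} holds for $l=1$, and Lemmas~\ref{lem:noise}--\ref{lem:undo} carry it from $l$ to $l+1$. They also show that $\mu_{l-1},s_{l-1},W_l$ agree in the two networks up to $o(\rho)$. Later reorderings do not affect these parameters. At the top, $z_L\approx z_L'$ are Gaussian, so $\mu_L$ and $s_L$ agree up to $o(\rho)$ as well. Thus some reordering of $\Theta'$ has $\|\Theta-\Theta'\|=o(\rho)$. This contradicts the definition of $\rho$. \qed

\subsection{Identification from the Distribution}

\begin{theorem}\label{thm:hel}
Let $\Theta,\Theta'\in\N$ and $H=H(P_\Theta,P_{\Theta'})$. Then $H\le C\dist(\Theta,\Theta')$. If $H\le1/2$, then
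\[
\dist(\Theta,\Theta')\le CH.
\]
In particular, if $H<c$, the two networks have the same number of active units in every layer.
\end{theorem}

Since $H^2$ is at most the Kullback--Leibler divergence, this answers the question of the introduction. Suppose the data come from $\Theta\in\N$, and the expected log-likelihood of $\Theta'\in\N$ is within $\epsilon\le1/4$ of the optimum. Then $\dist(\Theta,\Theta')^2\le C\epsilon$.

\subsubsection{Proof}

The upper bound is in Lemma~\ref{lem:score}. Let $H\le1/2$, and let $\psi$ have variances $v,v'$ under the two laws and difference of means $\delta$. Cauchy--Schwarz, applied after subtracting one of the means, gives $\delta^2\le2H^2(v+v'+\delta^2)$. Hence
\begin{equation}\label{eq:cs}
\delta^2\le4H^2(v+v').
\end{equation}

We show by induction on $r$ that $D_r=\K_r(y')-\K_r(y)$ satisfies $\|D_r\|\le C_rH$. Let $A$ be a tensor of order $r$ and norm $1$. Let $\psi$ be the Wick polynomial in $y$ with coefficients $A$, formed under $P_\Theta$ (see the proof of Lemma~\ref{lem:wick}). Under $P_\Theta$ it has mean zero and variance at most $C_r$, by \eqref{eq:wick}.

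Let $F,F'$ be the cumulant generating functions of $y,y'$. The identity
\[
e^{t\cdot y-F(t)}=e^{t\cdot y-F'(t)}\,e^{F'(t)-F(t)}
\]
expands $\psi$ into Wick polynomials formed under $P_{\Theta'}$. Their coefficients are contractions of $A$ with tensor products of the $D_k$. The nonconstant terms involve only $k<r$, so $\psi$ has variance at most $C_r$ under $P_{\Theta'}$. The constant term is the mean under $P_{\Theta'}$, and it equals $\langle A,D_r\rangle+O_r(H^2)$. Now \eqref{eq:cs} gives $|\langle A,D_r\rangle|\le C_rH$, which completes the induction.

Theorem~\ref{thm:mom} yields $\dist\le CH$. Finally, an active and a zero component are at distance $1$, so $\dist<1$ forces equal numbers of active units. \qed

\subsection{Estimation Error}

Let $p=\sum_{l\ge1}K_{l-1}K_l+2\sum_{l\ge0}K_l$ be the number of coordinates of $\Theta$. We observe $n$ independent samples of $y$.

\begin{theorem}\label{thm:est}
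If $n\ge Cp\log(2p)$, there is an estimator with $\sup_{\Theta\in\N}\E\dist(\hat\Theta,\Theta)^2\le Cp/n$.

Conversely, suppose $\N$ contains a network without idle units that meets the conditions of Section~\ref{sec:setup} with $\kappa/2$ in place of $\kappa$. Then for $n\ge p$, every estimator has $\sup_{\Theta\in\N}\E\dist(\hat\Theta,\Theta)^2\ge cp/n$.
\end{theorem}

\subsubsection{Proof}

We use the robust tests of Le Cam and Birg\'e \cite{birge}. For any two laws $Q_0,Q_1$ there is a test that errs with probability at most $e^{-cnH(Q_0,Q_1)^2}$ whenever the true law is within $H(Q_0,Q_1)/4$ of one of them.

Put $\epsilon^2=Ap/n$ for a large constant $A$, and take a maximal $\epsilon$-separated subset of $\{P_\Theta:\Theta\in\N\}$. The radius of a point of this net is its largest distance to a net point that beats it in the test, or zero if there is none. Let $P_{\hat\Theta}$ have the smallest radius, and let $Q_0$ be a net point within $\epsilon$ of the truth. One of these two beats the other if they differ, so $H(P_{\hat\Theta},Q_0)$ is at most the radius of $Q_0$. Therefore, for $t\ge4\epsilon$,
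\[
\PP\big(H(P_{\hat\Theta},Q_0)\ge t\big)\le\sum_{Q:\,H(Q,Q_0)\ge t}e^{-cnH(Q,Q_0)^2}.
\]
By Theorem~\ref{thm:hel} and a volume bound in $\R^p$, at most $(Cu/\epsilon)^p$ net points lie within distance $u\in[\epsilon,1/2]$ of $Q_0$. The class $\N$ has diameter at most $C\sqrt p$, so the whole net has at most $(C\sqrt n)^p$ points. Summing over dyadic shells gives $\E H(P_{\hat\Theta},P_\Theta)^2\le C\epsilon^2$ and $\PP(H(P_{\hat\Theta},P_\Theta)>1/2)\le e^{-cn}$. By Theorem~\ref{thm:hel}, the risk is at most $C\epsilon^2+Cpe^{-cn}\le Cp/n$.

For the converse, start from the given network. Vary the means freely, and vary each component as $(w+v)/\|w+v\|$ with $v\perp w$. This gives $p'\ge p/3$ coordinates. On a ball of radius $c$ the resulting map is bi-Lipschitz and stays in $\N$. On this ball $\dist$ equals $\|\Theta-\Theta'\|$, because distinct components of a layer are at distance at least $\sqrt2/\kappa$. The ball contains the cube $\{0,\tau\}^{p'}$ with $\tau=c/\sqrt n$, and adjacent vertices have Hellinger distance at most $C\tau$. Assouad's lemma \cite[Theorem 2.12]{tsybakov} bounds the risk below by $cp'\tau^2$. \qed

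\subsection{The Need for Diversity}

\begin{theorem}\label{thm:nec}
For every $0<\theta\le\pi/2$ there are two networks with $L=1$, $K_0=3$, $K_1=2$, zero means and unit noise, each having two components at angle $\theta$, such that $\dist(\Theta,\Theta')=2\sin(\theta/2)$ and $H(P_\Theta,P_{\Theta'})\le C\theta^2$. Here $C$ is absolute.
\end{theorem}
\begin{proof}
Give $\Theta$ the components $\cos(\theta/2)e_1\pm\sin(\theta/2)e_2$, and give $\Theta'$ the same with $e_3$ in place of $e_2$. Let $Q$ be the law obtained by deleting the sine terms. Condition on the unordered pair of hidden values. Under $\Theta$, the second coordinate of $y$ is then an equal mixture of $N(\pm a,1)$, where $a$ is $\sin(\theta/2)$ times the gap between the two values. Its Kullback--Leibler divergence from $N(0,1)$ is at most $\log\cosh(a^2)\le a^4/2$. Hence $H(P_\Theta,Q)\le C\theta^2$, and likewise for $\Theta'$.
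\end{proof}

\section{Conclusions}

For rectified Gaussian belief networks of fixed depth, under the scale and noise conditions above, diverse components are determined stably by unlabeled data. The constant does not deteriorate as the model grows wider. This gives a precise sense in which diversity makes every layer of a deep LVM interpretable.

The result has limits. The proof uses compactness, so it gives no explicit dependence on $\kappa$ and $L$. It needs noise in every layer. The bound on the means excludes units that are arbitrarily rarely nonzero. Whether the parameters can be recovered in polynomial time remains open.

\appendix

\section{Proof of Lemmas on Cumulants}\label{app:a}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The Lipschitz bounds follow by composition. So the coordinates of $m_l$ and $z_l$ are sub-Gaussian with bounded means, and $\Cov(h)\preceq CI$. The density of $z_{l,i}$ at $t$ is at most $Ce^{-t^2/(8\kappa^2)}+C\,\PP(|m_{l,i}|>|t|/2)$, which gives the density bound.

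Given $m=m_l$, the coordinates of $h$ are independent. For any $i,j$, the event $|m_i|,|m_j|\le C$ has probability at least $1/2$. On it, $\Var(h_i\mid m)\ge c$ and $\PP(h_j=0\mid m)\ge c$. This gives $\Cov(h)\succeq cI$ and $\PP(h_j=0)\ge c$. Conditioning on $m$ and $h_j$ shows that the left side of \eqref{eq:off} is at least $\sum_{i\ne j}v_i^2\,\E[\PP(h_j=0\mid m)\Var(h_i\mid m)]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wick}]
The Wick product of scalar variables $Z_1,\dots,Z_k$ is the coefficient of $t_1\cdots t_k$ in the formal series $e^{\sum t_aZ_a}/\E e^{\sum t_aZ_a}$. For $k\ge1$ it has mean zero, and its inner product with $\xi$ is $\cum(\xi,Z_1,\dots,Z_k)$. Its derivative in $Z_a$ is the Wick product of the other variables.

For $S\subseteq\{1,\dots,r\}$, the Wick polynomial $Q_S(A)$ is the sum of the Wick products of $(X^a_{i_a})_{a\in S}$ with coefficients $A_{(i_a)}$. We claim that, for $|S|=k$,
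\begin{equation}\label{eq:wick}
\|Q_S(A)\|_{2r/k}\le C_r\|A\|\prod_{a\in S}[X^a]_{2r}.
\end{equation}
For $k=0$ this is trivial, with the $L^\infty$ norm. Let $k\ge1$ and $q=2r/k\ge2$. We use the Gaussian inequality $\|Q-\E Q\|_q\le C_q\|\nabla Q\|_q$ \cite{pisier}. Let $A^{a,i}$ be the slice of $A$ with $i_a=i$, and let $\omega^a$ be weights for $X^a$. The chain rule and Minkowski's inequality give
\[
\|Q_S(A)\|_q\le C_q\sum_{a\in S}\Big(\sum_i\big\|\omega_i^a\,Q_{S\setminus\{a\}}(A^{a,i})\big\|_q^2\Big)^{1/2}.
\]
Apply H\"older's inequality with $1/q=1/(2r)+(k-1)/(2r)$, then the induction hypothesis and $\sum_i\|A^{a,i}\|^2=\|A\|^2$. This proves \eqref{eq:wick}.

For scalar $\xi$, take $k=r$ and use $\langle A,\cum(\xi,X^1,\dots,X^r)\rangle=\E[\xi\,Q_S(A)]$. For vector $\xi$, sum the squared bounds over its coordinates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let $\Theta_t=(1-t)\Theta+t\Theta'$, and let a dot denote differentiation in $t$ with $z_0,\dots,z_L$ held fixed. The score of their joint density is $\ell=\sum_l\ell_l$, where
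\[
\ell_l=\sum_i\frac{g_{l,i}\dot m_{l,i}+(g_{l,i}^2-1)\dot s_{l,i}}{s_{l,i}},\qquad
\dot m_l=\dot\mu_l+\dot W_{l+1}\bar h_{l+1}-W_{l+1}\Cov\Big(h_{l+1},\sum_{k>l}\ell_k\Big),
\]
and $\dot m_L=\dot\mu_L$. Since $g_l$ is independent of $\dot m_l$, we have $\|\ell_l\|_2\le C(\|\dot m_l\|_2+\|\dot s_l\|)$. Since $\Cov(h_{l+1})\preceq CI$,
\[
\|\dot m_l\|_2\le\|\dot\mu_l\|+C\|\dot W_{l+1}\|+C\sum_{k>l}\|\ell_k\|_2.
\]
Downward induction gives $\|\ell\|_2\le C\|\Theta-\Theta'\|$.

The square root of the joint density moves in $L^2$ at speed $\|\ell\|_2/2$, and marginalization does not increase $H$. This proves the first claim. The derivative in $t$ of $\cum(\varphi_1(z_l),\dots,\varphi_r(z_l))$ is $\cum(\ell,\varphi_1(z_l),\dots,\varphi_r(z_l))$. The second claim follows from Lemma~\ref{lem:wick} by integrating over $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prod}]
By multilinearity it suffices to consider monomials. The formula of Leonov and Shiryaev \cite{ls} states that $\cum(X_{i_1}^{a_1},\dots,X_{i_r}^{a_r})$ is a sum over those partitions of the $a_1+\dots+a_r$ factors whose blocks connect the $r$ groups. Each term is the product over blocks of the joint cumulant of the factors in the block.

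Consider the difference of one such term between $X$ and $X'$, and telescope it. In each summand, one block carries an entry of $\K_k(X)-\K_k(X')$ for some $k$. Order the blocks, starting with this one, so that each later block shares an index with an earlier block. Sum the square of the product over $i_1,\dots,i_r$, treating the blocks in reverse order. Each later block has an index that is still fixed, so summing over its new indices costs at most the squared norm of a slice. The summand therefore has norm at most a constant times $\|\K_k(X)-\K_k(X')\|$. This proves that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). Split the entries of $\K_k$ according to which indices coincide. Consider the pattern with distinct indices $i_1,\dots,i_r$ of multiplicities $a_1,\dots,a_r$. Its entry is the one-block term in the formula above, and all other terms involve only cumulants of order below $k$. Induction on $k$ and the preceding estimate give (i).
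\end{proof}

\section{Proof of Lemmas on Removing a Layer}\label{app:b}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The first cumulant gives the claim about $\mu_{l-1}$. Let $\Delta$ be the diagonal matrix with entries $s_{l-1,i}^2-s_{l-1,i}'^2$. It vanishes under alternative (a). In general,
\[
D:=\K_2(z_{l-1})-\K_2(z_{l-1}')=W\Cov(h)W^\top-W'\Cov(h')W'^\top+\Delta,
\]
so $(I-\Pi)D(I-\Pi')=(I-\Pi)\Delta(I-\Pi')$. Under alternative (b), since $\tr(\Delta\Pi\Delta\Pi')\ge0$,
\[
\|\Delta\|\,\|D\|\ge\langle\Delta,(I-\Pi)\Delta(I-\Pi')\rangle\ge\sum_i\Delta_{ii}^2(1-\Pi_{ii}-\Pi_{ii}')\ge\frac2\kappa\|\Delta\|^2.
\]
Thus $\|\Delta\|=o(\rho)$. Independent Gaussian noise changes only the second cumulant, so $X\approx X'$.

Since $(I-\Pi)\K_2(X)=0$, the matrix $(I-\Pi)W'\Cov(h')W'^\top$ has norm $o(\rho)$. Multiply on the right by $(W'^+)^\top$ and use $W'=W'I_\B$ and $\Cov(h')\succeq cI$. This gives $\|(I-\Pi)W'\|=o(\rho)$.
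\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Call $j\in\A$ \emph{$\delta$-good} if there is $k$ with $M_{jk}\ge c$, $|M'_{kj}|\ge c$ and
\[
\|M_j-M_{jk}e_k\|+\|M'_k-M'_{kj}e_j\|+|\E h_j-M_{jk}\E h_k'|\le\delta.
\]
The constant $c$ does not depend on $\delta$, and will come from the variance bounds of Lemma~\ref{lem:basic}. We first show that, for fixed $\delta>0$, only $o(\rho^2)$ units of $\A$ fail to be $\delta$-good.

\emph{Step 1: choosing a unit.} Let $u_j,u_k'$ be the rows of $W^+,W'^+$, and put $\Xi_r=\K_r(X)-\K_r(X')$. Write $\Xi_r[u]$ for the contraction of one index with $u$, and define
\[
D_{j,r}=\|\Xi_r[u_j]\|^2+\sum_kM_{jk}^2\|\Xi_r[u_k']\|^2.
\]
Then $\sum_jD_{j,r}\le C\|\Xi_r\|^2=o(\rho^2)$. Suppose that along a subsequence the number of bad units is at least a fixed positive multiple of $\rho^2$. By averaging and a diagonal choice, there is a sequence of bad units $j$ with $D_{j,r}\to0$ for every $r$. We show that they are eventually good along a further subsequence, which is a contradiction. We pass to subsequences freely.

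The variables $U=u_j\cdot X=\bar h_j$ and $U'=u_j\cdot X'=M_j\cdot\bar h'$ are uniformly sub-Gaussian, and their cumulants differ by $o(1)$. So they converge in law, and in all moments, to a common limit $U_\infty$. Put $\alpha=\lim\E h_j$. Then $U_\infty\ge-\alpha$, with an atom at $-\alpha$. Comparing variances gives $\|M_j\|\ge c$.

\emph{Step 2: the row $M_j$ has a large entry.} Suppose $\max_k|M_{jk}|\to0$, and let $m'=m_l'$. For $|m_k'|\le b$, the conditional law of $h_k'$ has variance at least $c_b$ and bounded third moment. So for fixed $t$ and $b$, eventually
\[
|\E e^{itU'}|\le\E\exp\Big(-c_bt^2\sum_kM_{jk}^2\one\{|m_k'|\le b\}\Big)\le e^{-c_bt^2\|M_j\|^2/2}+2\max_k\PP(|m_k'|>b).
\]
Here we used conditional independence and then Markov's inequality. Pass to the limit, let $|t|\to\infty$, and then let $b\to\infty$. The characteristic function of $U_\infty$ vanishes at infinity, which contradicts the atom. We may therefore choose $k$ with $M_{jk}\to a\ne0$. Necessarily $k\in\B$.

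\emph{Step 3: the two units coincide.} Put $V=u_k'\cdot X=M_k'\cdot\bar h$ and $V'=u_k'\cdot X'=\bar h_k'$. Since $D_{j,r}\to0$ and $a\ne0$, the pairs $(U,V)$ and $(U',V')$ have a common limit $(U_\infty,V_\infty)$. With $\beta=\lim\E h_k'$, we have $V_\infty\ge-\beta$, with an atom at $-\beta$.

Write $U'=U''+M_{jk}h_k'$. The pair $(U'',m_k')$ is tight and independent of the noise of unit $k$. If $a<0$, large values of that noise keep $\PP(U'\le-\alpha-1)$ bounded away from zero, which contradicts $U_\infty\ge-\alpha$. So $a>0$. Unit $k$ equals zero with conditional probability at least $c_b$ when $|m_k'|\le b$. Hence for $\eta>0$,
\[
c_b\,\PP(U''\le-\alpha-\eta,\ |m_k'|\le b)\le\PP(U'\le-\alpha-\eta)\to0.
\]
Letting $b\to\infty$ gives $\PP(U''\le-\alpha-\eta)\to0$. Therefore
\[
U_\infty+\alpha\ge a(V_\infty+\beta)\ge0\quad\text{almost surely}.
\]
Now return to the first network. On $\{h_j=0\}$ we have $U+\alpha\to0$, so $(V+\beta)\one\{h_j=0\}\to0$ in probability. By uniform integrability, it also tends to zero in $L^2$. Then \eqref{eq:off} gives $\|M_k'-M_{kj}'e_j\|\to0$.

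Since $\Var V_\infty\ge c$, it follows that $|M_{kj}'|\ge c$. We can thus repeat the argument with the two networks exchanged, for the same pair of units. It gives $\|M_j-M_{jk}e_k\|\to0$, and so $a\ge c$ and $U_\infty=aV_\infty$. Comparing essential infima gives $\alpha=a\beta$. Hence $j$ is eventually good, as required.

\emph{Step 4: reordering.} Let $\delta\to0$ slowly enough that the number of bad units remains $o(\rho^2)$. Let $G$ be the set of good units, and let $\pi(j)$ be the partner of $j\in G$. The condition on $M'_k$ makes $\pi$ injective. By symmetry, all but $o(\rho^2)$ units of $\B$ inject into $\A$. Hence $|\B\setminus\pi(G)|=o(\rho^2)$.

If $\pi(j)\ne j$, then $|M_{jj}|\le\delta$. Since $\|M-I_\A\|=O(\rho)$, there are $O(\rho^2)$ such units. So $\pi$ extends to a permutation that moves $O(\rho^2)$ units. The means, the noise levels, and the rows and columns of the weights are bounded. Reordering by this permutation therefore changes $\Theta'$ by $O(\rho)$.
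\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fine}]
Put $Y=M\bar h'+\E h$, $T=M'\bar h$ and $T'=I_\B\bar h'$. The regular vectors $(h_G,T)$ and $(Y_G,T')$ are images of $X$ and $X'$ under the same affine map. Hence
\begin{equation}\label{eq:joint}
(h_G,T)\approx(Y_G,T').
\end{equation}
For $j\in G$ let $\eta_j=\|M_j-e_j\|+|\E h_j-\E h_j'|$. Then $\|Y_j-h_j'\|_q\le C_q\eta_j$ and $\epsilon_j\le C\eta_j$. By \eqref{eq:ind} and Lemma~\ref{lem:score}, $\sum_{j\in G}\eta_j^2=O(\rho^2)$.

\emph{Step 1: separating the layers above.} For a scalar variable $\xi$ in the second network, put $\Lambda(\xi)=(\E\xi,\Cov(\xi,T'))$. Then $\|\Lambda(\xi)\|\le C\|\xi\|_2$. For a test function $\varphi$, define two arrays with rows indexed by $j\in G$:
\[
\mathcal D(\varphi)_j=\Lambda(\varphi(Y_j))-\big(\E\varphi(h_j),\Cov(\varphi(h_j),T)\big),\qquad
\mathcal E(\varphi)_j=\Lambda\big(\varphi(Y_j)-\varphi(h_j')\big).
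\]
We claim that
\begin{equation}\label{eq:star}
\|\mathcal D(\varphi)-\mathcal E(\varphi)\|=O(\rho)\,|\varphi\circ\sigma|_4,
\end{equation}
uniformly in $\varphi$. The difference compares $(\varphi(h'),I_\B\bar h')$ with $(\varphi(h),T)$. First replace $T$ by $I_\B\bar h$. Since $\|T-I_\B\bar h\|_2=O(\rho)$, Lemma~\ref{lem:wick} bounds the change by the right side of \eqref{eq:star}. Then replace $h$ by $h'$, using Lemma~\ref{lem:score} with $r=1,2$. This proves the claim.

\emph{Step 2: the test function.} Fix $\lambda\ge1$ and let $\varphi_\lambda(t)=(1-e^{-\lambda t})/\lambda$. By \eqref{eq:joint} and Lemma~\ref{lem:prod}, $\|\mathcal D(\varphi)\|=o(\rho)$ for each polynomial $\varphi$. Let $\varphi_{\lambda,N}$ be $\varphi_\lambda$ minus its Taylor polynomial of degree $N$. Then $|\varphi_{\lambda,N}'(t)|\le2^{-N}e^{2\lambda|t|}$. By H\"older's inequality and sub-Gaussianity,
\[
\|\varphi_{\lambda,N}(Y_j)-\varphi_{\lambda,N}(h_j')\|_2\le C_\lambda2^{-N}\eta_j.
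\]
With \eqref{eq:star}, this gives $\|\mathcal D(\varphi_{\lambda,N})\|\le C_\lambda2^{-N}O(\rho)$. Letting $N\to\infty$ shows that $\|\mathcal D(\varphi_\lambda)\|=o(\rho)$. Since $|\varphi_\lambda\circ\sigma|_4\le\lambda^{-1/4}$, a second use of \eqref{eq:star} gives
\begin{equation}\label{eq:E}
\|\mathcal E(\varphi_\lambda)\|\le\lambda^{-1/4}O(\rho)+o(\rho).
\end{equation}
The constant in $O(\rho)$ does not depend on $\lambda$.

\emph{Step 3: the atom.} Write $Y_j=a_jh_j'+\zeta_j$, where $a_j=M_{jj}\ge c$ and $\zeta_j=b_j+\sum_{k\ne j}M_{jk}\bar h_k'$. Put $\xi_j=\zeta_j\one\{h_j'=0\}$. We have the identity
\[
\varphi_\lambda(Y_j)-\varphi_\lambda(h_j')-\xi_j
=\big[\varphi_\lambda(a_jh_j')-\varphi_\lambda(h_j')\big]
+e^{-\lambda a_jh_j'}\big[\varphi_\lambda(\zeta_j)-\zeta_j\big]
+\zeta_je^{-\lambda a_jh_j'}\one\{h_j'>0\}.
\]
The first term is at most $C|a_j-1|/\lambda$ in absolute value. The second has $L^2$ norm at most $C_\lambda\epsilon_j^2$. The third has $L^2$ norm at most $C\epsilon_j\lambda^{-1/4}$, by H\"older's inequality and the density bound. Also $\sum_{j\in G}\epsilon_j^4=o(\rho^2)$, because $\max_G\epsilon_j\to0$. Combining these bounds with \eqref{eq:E} and letting $\lambda\to\infty$ gives
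\[
\sum_{j\in G}\|\Lambda(\xi_j)\|^2=o(\rho^2).
\]

On the other hand, Cauchy--Schwarz gives
\[
\epsilon_j\|\Lambda(\xi_j)\|\ge b_j\E\xi_j+\sum_{k\ne j}M_{jk}\Cov(\xi_j,h_k')=\E\xi_j^2.
\]
Let $t_j^2=\sum_{k\ne j}M_{jk}^2$. Then $\|\xi_j\|_2\ge ct_j$ by \eqref{eq:off}, and $\|\xi_j\|_2\ge c|b_j|-Ct_j$ by the triangle inequality. Together these give $\E\xi_j^2\ge c\epsilon_j^2$. Hence $\sum_{j\in G}\epsilon_j^2=o(\rho^2)$.

\emph{Step 4: conclusion.} Let $A$ be diagonal, with entries $a_j$ on $G$ and zero elsewhere. The rows of $M$ vanish outside $\A$, and $|\A\setminus G|=o(\rho^2)$. So $\|M-A\|=o(\rho)$. Since $\Pi W'=WM$, Lemma~\ref{lem:noise} gives $\|W'-WA\|=o(\rho)$. The components indexed by $G$ have unit length in both networks, and $a_j>0$. Therefore $\sum_{j\in G}(a_j-1)^2=o(\rho^2)$, and $\|W'-W\|=o(\rho)$.

It also follows that $\|Y_G-h_G'\|_2=o(\rho)$. By \eqref{eq:joint} and \eqref{eq:couple}, $h_G\approx Y_G\approx h_G'$. By the bound on slices, cumulant entries with an index in $(\A\cup\B)\setminus G$ have total norm $o(\rho)$. A unit that is idle in both networks is independent of the other units and has the same law in both. Hence $h\approx h'$.
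\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:undo}]
Put $s_*=1/(2\kappa)$. In law, $z_l=z^\circ+s_*g^\circ$, where $g^\circ$ is an independent standard Gaussian vector and $z^\circ$ has noise levels $(s_{l,i}^2-s_*^2)^{1/2}$. Define $z'^\circ$ likewise. These are layers of bounded networks at distance $O(\rho)$, so Lemma~\ref{lem:score} applies to them.

For a function $\psi$, let $\tilde\psi=\psi*\gamma$, where $\gamma$ is the density of $N(0,s_*^2)$. For distinct indices, conditional independence gives
\[
\cum\big(\psi_1(z_{l,i_1}),\dots,\psi_r(z_{l,i_r})\big)=\cum\big(\tilde\psi_1(z^\circ_{i_1}),\dots,\tilde\psi_r(z^\circ_{i_r})\big),
\]
and the same holds in the second network. If $\psi_a=q_a\circ\sigma$ for polynomials $q_a$, these tensors differ between the networks by $o(\rho)$, by Lemma~\ref{lem:prod} applied to $h_l$. By Lemma~\ref{lem:score} and multilinearity, the conclusion persists for any $\tilde\psi_a$ that can be approximated in $|\cdot|_{2r}$ by functions $(q\circ\sigma)*\gamma$. By Lemma~\ref{lem:prod}(iii), it remains to show that $p*\gamma$ can be so approximated for every polynomial $p$.

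Let $f$ lie in the dual of $L^{2r}(w)$ and annihilate the derivatives of all functions $(q\circ\sigma)*\gamma$. The function $F=(fw)*\gamma$ is real analytic, and $\int|F(t)|e^{b|t|}\,dt<\infty$ for every $b$. Our assumption says that $\int_0^\infty t^kF(t)\,dt=0$ for all $k\ge0$. So the Fourier transform of $F\one_{(0,\infty)}$ is entire and vanishes identically, and $F=0$ on $(0,\infty)$. By analyticity $F=0$ on $\R$. Hence $\int(p*\gamma)'fw=\int p'F=0$. The Hahn--Banach theorem gives the required approximation.
\end{proof}

\end{document}
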